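# SELECTING CONVERGENT NEWTON SEQUENCES FOR INCLUSIONS: A SHARP THRESHOLD AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local theorems of Adly, Cibulka, and Ngai on Newton-type schemes assert that a convergent sequence exists, because some solution of each subproblem reduces the distance to an unknown solution by a factor $q<1$. We ask whether a convergent sequence can be selected using only the subproblems seen so far. Suppose that their solution sets are compact, and that $q$ and a bound on the initial error are known. Then a deterministic rule exists in every Banach space if $q<1/3$, and for every $q<1$ in $L^p$, $1\le p<\infty$. For $q=1/3$, no such rule exists in any space containing $c_0$ isometrically, even for Lipschitz data with at most three values. For the non-smooth Newton method, a locally convergent rule exists in finite dimensions, but every deterministic rule can be arbitrarily slow in $\mathbb R^2$ and can diverge in $\ell^2$. Finally, suppose that the subproblems do not depend on the iteration index and have at most $m$ solutions, one of which gives a step of order $\alpha>1$. For deterministic methods that may solve the subproblem at arbitrary points, the optimal order of the least residual is exactly $\alpha^{1/2^{m-1}}$.

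**Key words.** generalized equation, metric regularity, Newton method, forward-backward splitting, selection rule, stable Banach space, oracle complexity

**AMS subject classifications.** 49J53, 65J15, 46B20, 90C60

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, and let $\Psi,F:X\rightrightarrows Y$. Adly, Cibulka, and Ngai [1] approach the inclusion

$$0\in\Psi(x)+F(x)\tag{1.1}$$

by replacing $\Psi$ with approximations $A_k:X\times X\rightrightarrows Y$ and solving the subproblems

$$0\in A_k(x_{k+1},x_k)+F(x_{k+1}),\qquad k=0,1,2,\dots\tag{1.2}$$

Their three local theorems treat general set-valued approximations, the non-smooth Newton method, and forward-backward splitting. Each concludes that *some* sequence satisfying (1.2) converges linearly or super-linearly to a given solution $\bar x$. The proofs choose $x_{k+1}$ by its distance to $\bar x$, which a user of the method does not know. In [1, Section 7], the authors record a referee's question of how the good sequences can be characterized. We study how far these existence statements can be upgraded to *selection rules*, which choose $x_{k+1}$ from the information available at step $k$.

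Existence conclusions are usual under metric regularity [5]. Luke, Thao, and Tam [12] likewise observe that a theory based on calmness alone would give the existence of convergent selections. The ways of making the choice that we know of need further hypotheses.

- Shortest steps work when the approximation estimates are uniform around the solution, as in Robinson's method [16] and for set-valued contractions [13]. The complexity of the latter problem is studied in [17].
- Under strong subregularity, every sequence that stays near $\bar x$ converges fast [4, 5].
- For non-isolated solutions, the methods in [2, 7, 10] use an error bound together with approximation estimates that are uniform along the solution set.

In [1], the accuracy of the approximation is controlled at the single point $\bar x$. All that results is that one solution of (1.2) is closer to $\bar x$ than $x_k$ by a factor $q<1$.

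Whether this suffices depends on the norm. In Section 3 we construct a convergent deterministic rule, given $q$ and a bound on the initial error. It works for every $q<1$ in finite dimensions. For subproblems with compact solution sets, it also works for every $q<1$ in $L^p$, $1\le p<\infty$, and for $q<1/3$ in every Banach space. Section 4 shows that $1/3$ is the exact threshold for deterministic rules in $c_0$, $C[0,1]$, and $L^\infty[0,1]$.

The remaining sections concern speed. Section 5 shows that, under the hypotheses of [1] on the non-smooth Newton method, no deterministic rule has a guaranteed rate in $\mathbb R^2$, and none is always convergent in $\ell^2$. Section 6 considers forward-backward subproblems with at most $m$ solutions, one of which gives a step of order $\alpha>1$. For deterministic methods that may restart at any point, not knowing the right solution multiplies the asymptotic cost by exactly $2^{m-1}$. Throughout, we count subproblems solved and disregard all other computation.

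Several ideas are borrowed. The lower bounds use resisting oracles and hidden bumps in the manner of Nemirovsky and Yudin [15]. Following a hypothesis until it is refuted, and measuring progress by a rank, come from online learning [11], whose link with model-theoretic stability is explained in [3]. Exponential dependence on the number of alternatives is familiar from layered graph traversal [6], where the cost and the available information are different.

## 2. Mathematical background

Open and closed balls are denoted by $B(x,r)$ and $B[x,r]$. We write $d(x,S)$ for the distance from a point to a set, and $e(S,S'):=\sup_{x\in S}d(x,S')$. Lipschitz continuity of a set-valued mapping refers to the Pompeiu–Hausdorff distance. A mapping $\Phi$ is metrically regular at $(\bar x,\bar y)\in\operatorname{gph}\Phi$ with constant $\kappa$ if $d(x,\Phi^{-1}(y))\le\kappa\, d(y,\Phi(x))$ for all $(x,y)$ near $(\bar x,\bar y)$.

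The *step mappings* of (1.2) are

$$T_k(u):=\{x\in X:\ 0\in A_k(x,u)+F(x)\}.$$

We recall the three settings of [1], taking the constants independent of $k$. In each of them $\bar x$ solves (1.1) and $F$ has closed graph. In the first two, $\Psi=f$ is a continuous function.

**(S1)** [1, Theorem 4.1]. The mapping $f+F$ is metrically regular at $(\bar x,0)$ with constant $\kappa$, and $A_k$ has closed graph. Near $\bar x$, the mapping $A_k(\cdot,u)-f$ is $\mu$-Lipschitz and $d(f(\bar x),A_k(\bar x,u))\le\varepsilon\|u-\bar x\|$, where $\kappa(\varepsilon+\mu)<1$. Put $\nu:=\kappa\varepsilon/(1-\kappa\mu)$.

**(S2)** [1, Theorem 4.3]. Here $A_k(x,u)=f(u)+\mathcal H(u)(x-u)$. The mapping $\mathcal H:X\rightrightarrows\mathcal L(X,Y)$ is upper semi-continuous at $\bar x\in\operatorname{int}\operatorname{dom}\mathcal H$, and $\mathcal H(\bar x)$ is compact. Some selection $\psi$ of $\mathcal H$ satisfies $f(u)-f(\bar x)-\psi(u)(u-\bar x)=o(\|u-\bar x\|)$. For every $H\in\mathcal H(\bar x)$, the mapping $f(\bar x)+H(\cdot-\bar x)+F$ is metrically regular at $(\bar x,0)$. Put $\nu:=0$.

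**(S3)** [1, Theorem 5.1]. Here $Y=X$ and $A_k(x,u)=\lambda(x-u)+\Psi(u)$ with $\lambda\in(0,1)$. The mapping $F$ is metrically regular with constant $\kappa$ at some $(\bar x,\bar y)$ with $-\bar y\in\Psi(\bar x)$. The mapping $\Psi$ has closed graph and $e(\Psi(\bar x),\Psi(u))\le\varepsilon\|u-\bar x\|$ near $\bar x$, where $\kappa(\varepsilon+2\lambda)<1$. Put $\nu:=\kappa(\lambda+\varepsilon)/(1-\kappa\lambda)$.

In each setting, the proofs in [1] (see (4.3), (4.9), and (5.4) there) give, for every $q\in(\nu,1)$, a neighborhood $U$ of $\bar x$ such that

$$T_k(u)\cap B[\bar x,\,q\|u-\bar x\|]\ne\emptyset\qquad\text{for all }u\in U\text{ and }k\ge0.\tag{2.1}$$

**Definition 2.1.** A *selection rule* assigns a point of $S_k$ to every finite list $(x_0,S_0,\dots,x_k,S_k)$ of points and non-empty subsets of $X$. It generates a sequence by taking $S_j=T_j(x_j)$ and letting $x_{k+1}$ be the assigned point.

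Thus a rule is deterministic, but has unlimited memory and computing power. When constructing one, we let it act arbitrarily on lists that cannot occur under our hypotheses.

The next lemma turns examples of step mappings into instances of the theorems of [1].

**Lemma 2.2.** *Let $q\in(0,1)$, and let $T:X\rightrightarrows X$ have closed graph and satisfy*

$$\bar x\in T(\bar x),\qquad e(T(\bar x),T(u))\le q\|u-\bar x\|\quad\text{for all }u\in X.\tag{2.2}$$

*Then $T$ is the step mapping of an instance of* (S3)*, and of an instance of* (S1)*, in which the estimates hold globally and $\nu$ is arbitrarily close to $q$.*

*Proof.* For $0<\lambda<(1-q)/4$, take $F=(1-\lambda)I$ and $\Psi=\lambda I-T$. Then (S3) holds with $\kappa=1/(1-\lambda)$, $\varepsilon=q+\lambda$, and $\nu=(q+2\lambda)/(1-2\lambda)$.

For (S1), take $f(x)=x-\bar x$, $F\equiv0$, and $A_k(x,u)=x-T(u)$, with $\kappa=1$, $\varepsilon=q$, and a small $\mu>0$. In both cases (1.2) reads $x_{k+1}\in T(x_k)$. $\square$

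In this instance of (S3), the mapping $F$ is fixed in advance, and $\Psi(u)$ and $T(u)$ determine each other. A rule therefore sees all the data evaluated by the scheme. Moreover, $d(u,T(u))$ equals the residual $d(0,\Psi(u)+F(u))$.

A Banach space is *stable* if

$$\lim_i\lim_j\|y_i-z_j\|=\lim_j\lim_i\|y_i-z_j\|$$

for all bounded sequences for which both iterated limits exist. Krivine and Maurey [9] proved that $L^p$ is stable for $1\le p<\infty$. In particular, Hilbert spaces are stable. We need the following known facts. The first is Grothendieck's double limit criterion [8], and the second holds for every weakly compact set [14].

**Theorem 2.3.** *Let $U$ and $B$ be non-empty bounded subsets of a stable Banach space. For $z\in B$, define $d_z\in\ell^\infty(U)$ by $d_z(u)=\|u-z\|$. Then the weak closure $K$ of $\{d_z:z\in B\}$ is weakly compact. Every non-empty subset of $K$ has non-empty relatively weakly open subsets of arbitrarily small norm diameter.*

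## 3. Convergence of a selection rule

**Theorem 3.1.** *Let $q\in(0,1)$, $r>0$, and $\Lambda:=(1+q)/(1-q)$. Assume one of the following:*

*(a) $X$ is finite-dimensional;*

*(b) $X$ is stable;*

*(c) $q<1/3$.*

*Then there is a selection rule, depending only on $X$, $q$, and $r$, with the following property. Suppose that $\|x_0-\bar x\|\le r$ and that (2.1) holds with $U=B[x_0,3\Lambda r]$. In cases (b) and (c), suppose also that $T_k(u)\cap U$ is compact for all $u\in U$ and $k\ge 0$. Then the generated sequence stays in $U$ and converges.*

The rule keeps track of the points that could still play the role of $\bar x$:

$$C_k:=\{z\in X:\ T_j(x_j)\cap B[z,q\|x_j-z\|]\neq\emptyset\ \text{ for }j=0,\dots,k\}.$$

These sets decrease, and they contain $\bar x$ as long as the iterates lie in $U$. For any $z\in C_k$, the rule can *aim at* $z$, that is, choose $x_{k+1}$ with $\|x_{k+1}-z\|\le q\|x_k-z\|$.

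Call a step *directed to* $B[c,R]$ if

$$\|x_{k+1}-c\|\le q\|x_k-c\|+(1+q)R.\tag{3.1}$$

By the triangle inequality, a step aimed at a point of a ball is directed to that ball. Similarly, a step directed to a ball is directed to every ball containing it. A step directed to $B[x_0,3r]$ leads from $U$ into $U$.

**Lemma 3.2.** *Under the hypotheses of Theorem 3.1, let $B=B[c,R]\subset B[x_0,3r]$ with $R>0$, and let $x_{k_0}\in U$. After finitely many steps directed to $B$, the rule can produce a cover of $C_k\cap B$ by finitely many closed balls of radius $R/2$, where $k$ is the current index.*

*Proof.* In case (a), the ball $B$ is compact and no step is needed.

*Case (b).* Take $K$ from Theorem 2.3 and put $\eta:=(1-q)R/4$. Every $\tau\in K$ is 1-Lipschitz and satisfies

$$\big|\tau(u)-\|u-c\|\big|\le R\qquad\text{for all }u\in U.\tag{3.2}$$

Define weakly compact sets $K_\xi$ by transfinite recursion, starting with $K_0=K$. If $K_\xi\neq\emptyset$, choose a non-empty relatively weakly open set $W_\xi\subset K_\xi$ of diameter at most $\eta$, and put $K_{\xi+1}=K_\xi\setminus W_\xi$. Take intersections at limit ordinals. These sets are eventually empty.

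At step $k\ge k_0$, let $L_k$ be the weak closure of

$$\{d_z:\ z\in C_k\cap B,\ \ \|z-x_j\|>R/2\text{ for }k_0\le j\le k\}.$$

If $L_k=\emptyset$, stop: the balls $B[x_j,R/2]$, $k_0\le j\le k$, form the required cover. Otherwise, each $\tau\in L_k$ satisfies

$$\tau(x_k)\ge R/2,\qquad\min_{a\in T_k(x_k)\cap U}\tau(a)\le q\,\tau(x_k).\tag{3.3}$$

Indeed, both inequalities hold for the functions $d_z$ that define $L_k$. They pass to the closure because a pointwise convergent net of 1-Lipschitz functions converges uniformly on compact sets.

By compactness, there is a largest ordinal $\xi_k$ with $L_k\cap K_{\xi_k}\ne\emptyset$. Pick $\tau_k$ in this intersection, so that $\tau_k\in W_{\xi_k}$. Choose $x_{k+1}\in T_k(x_k)\cap U$ with $\tau_k(x_{k+1})\le q\tau_k(x_k)$. By (3.2), this step is directed to $B$.

Suppose that the procedure never stops. Since the sets $L_k$ decrease, the ordinals $\xi_k$ are non-increasing and hence eventually constant. For large $k$ we then have $\|\tau_{k+1}-\tau_k\|_\infty\le\eta$, so

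$$\tau_{k+1}(x_{k+1})\le q\,\tau_k(x_k)+\eta .$$

Thus $\limsup_k\tau_k(x_k)\le R/4$, which contradicts (3.3).

*Case (c).* Fix $\theta\in(3q,1)$. Let $E\subset B$ be non-empty with diameter at most $D>0$, and put $\delta_k:=\sup_{z\in E}\|x_k-z\|$. While $E\cap C_k\ne\emptyset$ and $\delta_k>3D/2$, aim at a point of $E\cap C_k$. Each such step gives

$$\delta_{k+1}\le q\delta_k+D.$$

Since $D/(1-q)<3D/2$, this ends after finitely many steps. At that moment every point of $E\cap C_k$ is within $3qD/2$ of the compact set $T_k(x_k)\cap U$. Covering the latter by finitely many sets of diameter at most $(\theta-3q)D$, we split $E\cap C_k$ into finitely many pieces of diameter at most $\theta D$.

Apply this to $E=B$ with $D=2R$, then to each resulting piece in turn, and so on. After finitely many generations, all pieces have diameter at most $R/2$. $\square$

*Proof of Theorem 3.1.* We define recursively what it means to *explore* a ball $B=B[c,R]$. If $C_k\cap B=\emptyset$, the exploration ends at once. Otherwise:

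1. Make one step aimed at a point of $C_k\cap B$.
2. Apply Lemma 3.2 and discard the balls of the cover that miss $B$. Call the others the children of $B$.
3. Explore the children one after another.

The rule explores $B[x_0,r]$. A child $B[c',R/2]$ of $B[c,R]$ satisfies $B[c',3R/2]\subset B[c,3R]$. Hence all balls met during the exploration of $B[c,R]$ lie in $B[c,3R]$, and all its steps are directed to $B[c,3R]$. In particular, Lemma 3.2 always applies and the iterates stay in $U$.

If an exploration ends, induction over its finite tree of calls shows that $C_k\cap B=\emptyset$ at that time. Since $\bar x\in C_k$ for all $k$, the exploration of $B[x_0,r]$ never ends. A ball whose exploration never ends has a child with the same property. We obtain balls $B[c_j,2^{-j}r]$, $j\ge0$, whose explorations begin and never end.

Each of them contributes a step, so the sequence is infinite. By (3.1),

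$$\limsup_{k\to\infty}\|x_k-c_j\|\le3\Lambda2^{-j}r\qquad\text{for every }j.$$

Therefore $(x_k)$ is a Cauchy sequence. $\square$

**Corollary 3.3.** *Assume* (S2) *with $X$ finite-dimensional. For all sufficiently small $r>0$ and all $x_0\in B[\bar x,r]$, the above rule with $q=1/2$ generates a Newton sequence converging to a solution of (1.1).*

*Proof.* For small $r$, condition (2.1) holds on $U\subset B[\bar x,10r]$, and $\mathcal H$ is bounded there. Let $x^*$ be the limit. There are $H_k\in\mathcal H(x_k)$ with $-f(x_k)-H_k(x_{k+1}-x_k)\in F(x_{k+1})$. Since $F$ has closed graph, $-f(x^*)\in F(x^*)$. $\square$

**Remark 3.4.** (i) The limit need not be $\bar x$. In (S3), passing to the limit in (1.2) shows that it solves (1.1) if $F$ is a continuous function, or if $\Psi$ is upper semi-continuous with compact values. In (S1), the set $A_k(x,x)$ need not equal $\{f(x)\}$, and we claim only convergence.

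(ii) Suppose that the sets $T_k(u)\cap U$ are fixed in advance and have at most $m$ points. Then a *randomized* rule converges almost surely, for every $q<1$ and in every Banach space.

To see this, replace Lemma 3.2 by choosing uniformly among the available steps directed to $B$, stopping if there are none. The children are the balls $B[x_i,R/2]$ around these iterates that meet $B$. The iterates stay in $B[c,M]$, where $M=\max\{\|x_{k_0}-c\|,\Lambda R\}$. Choose $n$ with $q^n(M+R)\le R/2$. If $\bar x\in B$, each block of $n$ steps ends within $R/2$ of $\bar x$ with conditional probability at least $m^{-n}$.

For a ball of generation $j\ge0$, use enough blocks to make the probability of missing $\bar x$ at most $2^{-j-2}$. Following in each generation the first child that contains $\bar x$, we see that the whole exploration ends with probability at most $1/2$. If it ends, explore $B[x_0,r]$ again. Almost surely some exploration never ends, and the last part of the proof of Theorem 3.1 applies.

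## 4. Sharpness of the factor 1/3

We begin with $\ell^\infty$, where even uniqueness of the solution and an error bound do not help.

**Theorem 4.1.** *Let $X=\ell^\infty$. For every selection rule, every $x_0\in X$, and every $r>0$, there are $\bar x\in B[x_0,r]$ and a 3-Lipschitz mapping $T$ with at most two values such that:*

*(i) condition (2.2) holds with $q=1/3$;*

*(ii) $\|u-\bar x\|\le2\,d(u,T(u))$ for all $u\in X$;*

*(iii) the generated sequence satisfies $\|x_k-\bar x\|=r$ for all $k$.*

*Proof.* Let $e_0,e_1,\dots$ be the unit vectors. After a translation and a dilation, we may assume that $r=3$ and $x_0=2e_0$. Offer the rule the sets $S_k=\{2e_{k+1},-2e_{k+1}\}$. It produces points $x_k=2\sigma_ke_k$ with $\sigma_k\in\{-1,1\}$. Put $\bar x:=(-\sigma_k)_{k\ge0}$. Then

$$\|x_k-\bar x\|=3,\qquad d(\bar x,S_k)=1.$$

The balls $B(x_k,1)$ are disjoint. Put $T(u):=\{\bar x\}$ outside them, and

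$$T(u):=(1-\varphi)\bar x+\varphi S_k,\qquad\varphi:=1-\|u-x_k\|,\qquad\text{for }u\in B(x_k,1).$$

Since $T(x_k)=S_k$, assertion (iii) holds.

The mapping $T$ is 3-Lipschitz on each ball. Its Pompeiu–Hausdorff distance from $\{\bar x\}$ at $u$ is at most three times the distance from $u$ to the complement of that ball. Hence $T$ is 3-Lipschitz on $X$.

Assertions (i) and (ii) are clear outside the balls. For $u\in B(x_k,1)$,

$$d(\bar x,T(u))=1-\|u-x_k\|\le\tfrac13(3-\|u-x_k\|)\le\tfrac13\|u-\bar x\|.$$

Furthermore, the $k$th coordinate of $\sigma_ku$ is at least $1+\varphi$, while that of $\sigma_ka$ equals $\varphi-1$ for every $a\in T(u)$. Thus $d(u,T(u))\ge2\ge\|u-\bar x\|/2$. $\square$

The point $\bar x$ above does not belong to $c_0$. In $c_0$ we run the construction in two distant regions. A rule that remains in one region never settles, and a rule that keeps changing regions does not converge either.

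**Theorem 4.2.** *Let $X$ contain a linearly isometric copy of $c_0$. For every selection rule, every $x_0\in X$, and every $r>0$, there are $\bar x\in B[x_0,r]$ and a 3-Lipschitz mapping $T$ with at most three values such that (2.2) holds with $q=1/3$ and the generated sequence does not converge.*

*Proof.* Label the unit vectors of $c_0$ as $e_*,e_0,e_1,\dots$. We may assume that $r=10$ and $x_0=3e_0$. At step $k$ we maintain an active side $i_k\in\{0,1\}$, a scale $\rho_k$, and two centers $p_k^0,p_k^1\in\operatorname{span}\{e_*,e_0,\dots,e_k\}$ such that

$$x_k=p_k^{i_k}\pm3\rho_ke_k.\tag{4.1}$$

Initially $i_0=0$, $\rho_0=1$, $p_0^0=0$, and $p_0^1=10e_*$. Writing $i=i_k$, offer the rule the three points

$$a_k^\pm:=p_k^i\pm2\rho_ke_{k+1},\qquad b_k:=p_k^{1-i}+\tfrac23\rho_ke_{k+1}.$$

If it chooses $a_k^\sigma$, where $\sigma=\pm1$, keep the side, the scale, and the inactive center, and put $p_{k+1}^i:=p_k^i-\sigma\rho_ke_{k+1}$. If it chooses $b_k$, switch sides and put

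$$\rho_{k+1}:=\rho_k/3,\qquad p_{k+1}^i:=p_k^i+\rho_ke_{k+1},\qquad p_{k+1}^{1-i}:=p_k^{1-i}-\rho_{k+1}e_{k+1}.$$

Both updates preserve (4.1). Each update uses a new coordinate, so for $n\ge k$,

$$\|p_n^{i_k}-p_k^{i_k}\|\le\rho_k,\qquad\|p_n^{1-i_k}-p_k^{1-i_k}\|\le\rho_k/3.\tag{4.2}$$

Let $j<k$. If $i_j\ne i_k$, the coordinate $e_*$ gives $\|x_j-x_k\|\ge10$. If $i_j=i_k$, the coordinate $e_j$ gives $\|x_j-x_k\|\ge3\rho_j$. In particular, the balls $B(x_k,\rho_k)$ are disjoint.

*Case 1. There are infinitely many switches.* Then $(x_k)$ does not converge. Since $\rho_k\to0$, the centers converge to points $z^0$ and $z^1$. Put $\bar x:=z^0$.

*Case 2. There is $K$ such that $i_k=i$ for all $k\ge K$.* Then $\|x_{k+1}-x_k\|\ge3\rho_K$ for $k\ge K$, and again $(x_k)$ does not converge. Put $z^0:=p_K^0$, $z^1:=p_K^1$, and $\bar x:=z^{1-i}$.

In both cases, for every $k$,

$$\|z^{i_k}-p_k^{i_k}\|\le\rho_k,\qquad\|z^{1-i_k}-p_k^{1-i_k}\|\le\rho_k/3.$$

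This follows from (4.2). For $k\ge K$ in Case 2, one also uses that the scale and the inactive center no longer change. Consequently,

$$\|a_k^\pm-z^{i_k}\|\le3\rho_k,\qquad\|b_k-z^{1-i_k}\|\le\rho_k.\tag{4.3}$$

Suppose that $\bar x=z^{i_k}$, which in Case 2 forces $k<K$. Then $\bar x$ agrees with $p_{k+1}^{i_k}$ in the coordinates $e_*,e_0,\dots,e_{k+1}$. Its coordinate $e_{k+1}$ is $\pm\rho_k$, and its later coordinates have modulus at most $\rho_k$. Hence

$$\|x_k-\bar x\|=3\rho_k,\qquad\min_\pm\|a_k^\pm-\bar x\|=\rho_k.\tag{4.4}$$

If instead $\bar x=z^{1-i_k}$, then $\|x_k-\bar x\|\ge10$. Thus $\bar x$ lies in none of the balls $B(x_k,\rho_k)$. Inspection of the coordinates also gives $\|x_0-\bar x\|\le10$.

Define $T(u):=\{z^0,z^1\}$ outside these balls. For $u\in B(x_k,\rho_k)$, put $\varphi:=1-\|u-x_k\|/\rho_k$ and

$$T(u):=\{(1-\varphi)z^{i_k}+\varphi a_k^+,\ \ (1-\varphi)z^{i_k}+\varphi a_k^-,\ \ (1-\varphi)z^{1-i_k}+\varphi b_k\}.$$

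Then $T(x_k)$ is the set that was offered, so the rule generates $(x_k)$. By (4.3), the mapping $T$ is 3-Lipschitz, as in the preceding proof.

It remains to check (2.2) for $u\in B(x_k,\rho_k)$. If $\bar x=z^{i_k}$, then (4.3) and (4.4) give

$$e(T(\bar x),T(u))\le\varphi\rho_k=\rho_k-\|u-x_k\|\le\tfrac13\|u-\bar x\|.$$

Otherwise, $e(T(\bar x),T(u))\le3\rho_k\le3$ and $\|u-\bar x\|\ge9$. $\square$

Let $q^*(X)$ be the supremum of those $q\in(0,1)$ for which a single selection rule generates a convergent sequence whenever the $T_k$ are compact-valued, (2.1) holds with $U=X$, and $\|x_0-\bar x\|\le1$. Theorems 3.1 and 4.2 give the following.

**Corollary 4.3.** *Every Banach space satisfies $q^*(X)\ge1/3$. Moreover,*

$$q^*(L^p[0,1])=1\quad(1\le p<\infty),\qquad q^*(L^\infty[0,1])=q^*(C[0,1])=q^*(c_0)=\tfrac13.$$

**Remark 4.4.** By Lemma 2.2, both examples are forward-backward schemes satisfying (S3), with $F$ a multiple of the identity, $\Psi$ Lipschitz, and $\nu$ arbitrarily close to $1/3$. The estimates hold globally, so a linearly convergent sequence exists from every starting point. Remark 3.4(ii) shows that the restriction to deterministic rules is necessary.

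## 5. The non-smooth Newton method

In (S2), the factor $q$ can be taken arbitrarily small, but the subproblems may have large solution sets. The following class develops the example $f(t)=|t|$ from [1, Remark 4.5(ii)].

Let $Z$ be a Hilbert space, let $X=Z\times\mathbb R$ carry the Hilbert norm, and let $Y=\mathbb R$ and $F\equiv0$. Consider

$$f(z,t)=s(z)+|t|,\qquad\mathcal H(z,t)=\{(\nabla s(z),\sigma):\ \sigma\in\{-1,1\},\ \sigma t\ge0\}.\tag{5.1}$$

Call $s:Z\to[0,\infty)$ *admissible* if it has a 1-Lipschitz gradient and exactly one zero $\bar z$. Then $\bar x=(\bar z,0)$ is the only zero of $f$. The mapping $\mathcal H$ is upper semi-continuous, and $\mathcal H(\bar x)=\{(0,1),(0,-1)\}$ consists of surjective functionals. Also,

$$|f(u)-H(u-\bar x)|\le\tfrac12\|u-\bar x\|^2\qquad\text{for all }H\in\mathcal H(u).$$

Hence (S2) holds. In finite dimensions, $\mathcal H$ is the B-subdifferential of $f$.

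**Theorem 5.1.** *Let $x_0=0$ and $r>0$, and fix a selection rule. The rule may also be told $f(x_k)$ and $\mathcal H(x_k)$ at every step.*

*(i) Let $Z=\mathbb R$. For every sequence $\gamma_k\downarrow0$, there is an admissible $s$ with $\|\bar x\|\le r$ such that $\|x_k-\bar x\|\ge\gamma_k$ for infinitely many $k$.*

*(ii) Let $Z=\ell^2$. There is an admissible $s$ with $\|\bar x\|\le r$ such that $(x_k)$ does not converge.*

*Proof.* Write $x_k=(z_k,t_k)$. For any differentiable $s$, the Newton subproblems for (5.1) are solvable. The rule learns about $s$ only through $s(z_k)$ and $\nabla s(z_k)$.

Fix a smooth $b:Z\to[0,1]$ with $b=1$ on $B[0,1/2]$, $b=0$ outside $B(0,1)$, and $M:=\sup\|\nabla^2b\|<\infty$. A *chain* is a sequence of balls $B_j=B(p_j,\rho_j)$, $j\ge1$, with $B_{j+1}\subset B(p_j,\rho_j/2)$. Given a chain, put

$$g_j(z):=\frac{\rho_j^2-\rho_{j+1}^2}{M}\,b\Big(\frac{z-p_j}{\rho_j}\Big),\qquad s_j:=\frac{\rho_1^2}{M}-\sum_{i=1}^jg_i,\qquad s:=\lim_j s_j.$$

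The Hessians of the $g_j$ have norm at most one and are non-zero on disjoint sets. The functions $s_j$ and their gradients converge uniformly. It follows that $s$ is admissible, with $\bar z=\lim_jp_j\in\bigcap_jB_j$.

The function $s_j$ depends only on $p_1,\dots,p_j$ and $\rho_1,\dots,\rho_{j+1}$. Outside $B_{j+1}$, it has the same values and gradients as $s$. Hence the runs of the rule on $s_j$ and on $s$ agree as long as $z_k\notin B_{j+1}$.

(i) Put $p_0=0$, $\rho_0=r$, and $k_{-1}=0$. Given $p_j$ and $\rho_j$, choose $k_j>k_{j-1}$ with $\gamma_{k_j}\le\rho_j/4$, and put $\rho_{j+1}:=\rho_j/(8(k_j+2))$. Run the rule on $s_j$ for $k_j$ steps.

One of the two intervals $p_j\pm(\rho_j/4,\rho_j/2)$ is at distance at least $\rho_j/4$ from $z_{k_j}$. It contains $k_j+2$ disjoint open intervals of radius $\rho_{j+1}$. Let $B_{j+1}$ be one that contains none of $z_0,\dots,z_{k_j}$. For the resulting function $s$, we obtain $|z_{k_j}-\bar z|\ge\rho_j/4\ge\gamma_{k_j}$ for every $j$.

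(ii) A convergent Newton sequence satisfies $f(x_k)\to0$, so it suffices to exclude convergence to $\bar x$. Put $\rho_j=4^{-j}r$ and $k_0=0$, and choose $p_1$ of norm $r/2$. Given $p_1,\dots,p_j$, consider the infinite run of the rule on $s_j$.

If $z_{k_j}\notin B_1$ for some $k_j>k_{j-1}$, take a unit vector $v$ orthogonal to $z_k-p_j$ for all $k\le k_j$, and put $p_{j+1}:=p_j+\rho_{j+1}v$. Then $B_{j+1}\subset B(p_j,\rho_j/2)$, and $B_{j+1}$ contains none of $z_0,\dots,z_{k_j}$. If this happens for every $j$, the run on $s$ lies outside $B_1$ infinitely often, although $\bar z\in B_1$.

Otherwise, for some $j$, the run on $s_j$ has $z_k\in B_1$ for all $k>k_{j-1}$. Choose $p'$ of norm $r/2$ orthogonal to $p_1,z_0,\dots,z_{k_{j-1}}$. The ball $B':=B(p',\rho_1)$ is disjoint from $B_1$ and contains no $z_k$. Let $g_i'$ be the functions associated with the chain $B(p',\rho_i)$, $i\ge1$. Then $s:=s_j-\sum_ig_i'$ is admissible with $\bar z=p'$. The runs on $s$ and on $s_j$ coincide, so $z_k$ never enters $B'$. $\square$

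**Remark 5.2.** Part (i) shows that no rate can be added to Corollary 3.3, whichever selection rule is used. Since $r$ is arbitrary, part (ii) shows that compactness cannot be omitted from Theorem 3.1, even in a Hilbert space and for arbitrarily small $q$.

## 6. Forward-backward splitting with finitely many values

We now enlarge the class of algorithms. A *method* evaluates a step mapping $T$ at points $u_0,u_1,\dots$, each chosen deterministically from the earlier answers. It need not satisfy $u_{k+1}\in T(u_k)$. We measure its progress by the least residual

$$\Delta_k:=\min_{j\le k}d(u_j,T(u_j)).$$

**Standing assumptions.** Fix $x_0\in X$, $r\in(0,1/2]$, $q\in(0,1/8)$, $\alpha\ge1$, and an integer $m\ge2$. Put

$$N:=2^{m-1},\qquad\omega(t):=q\min\{t,t^\alpha\}.$$

Let $\mathcal T$ be the class of mappings $T:X\rightrightarrows X$ with at most $m$ values for which some $\bar x\in B[x_0,r]$ satisfies

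$$d(\bar x,T(u))\le\omega(\|u-\bar x\|)\qquad\text{for all }u\in X.\tag{6.1}$$

Someone who knows $\bar x$ can select a sequence converging with order $\alpha$, or with factor $q$ when $\alpha=1$.

**Theorem 6.1.** *In every Banach space there is a method that evaluates $T$ only in $B[x_0,r]$ and satisfies, for every $T\in\mathcal T$,*

$$\liminf_{k\to\infty}\Big(\log\frac1{\Delta_k}\Big)^{1/k}\ge\alpha^{1/N}\quad\text{if }\alpha>1,\qquad\limsup_{k\to\infty}\Delta_k^{1/k}\le(8q)^{1/N}\quad\text{if }\alpha=1.$$

*Proof.* Say that $a\in T(v)$ *serves* $z$ if $\|a-z\|\le\omega(\|v-z\|)$. Call $z\in B[x_0,r]$ a *candidate* if, for each point $v$ evaluated so far, some element of $T(v)$ serves $z$. The point $\bar x$ is always a candidate.

Put $R_0=r$ and $R_{n+1}=4\omega(2R_n)$. In round $n$, the method evaluates $T$ on a finite set $Q_n$ such that every candidate $z$ lies within $R_n$ of some $v(z)\in Q_n$. We start with $Q_0=\{x_0\}$. After round $n$, call a set of candidates *separated* if its points are more than $R_{n+1}$ apart.

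*Claim.* Let $Z$ be finite and separated. If, for each $z\in Z$, at most $i$ elements of $T(v(z))$ serve points of $Z$, then $|Z|\le2^{i-1}$.

We use induction on $i$. For $i=0$ the set $Z$ is empty. Let $i\ge1$ and $|Z|\ge2$, and choose $y_1,y_2\in Z$ with $\|y_1-y_2\|=D:=\operatorname{diam}Z$. For any $z\in Z$, two points of $Z$ served by the same element of $T(v(z))$ are at distance at most

$$2\omega(D+R_n)<D/2.\tag{6.2}$$

Indeed, the left-hand side is at most $4qD$ if $D\ge R_n$, and at most $R_{n+1}/2$ otherwise.

Put $Z_j:=\{z\in Z:\|z-y_j\|\ge D/2\}$ for $j=1,2$. Then $Z=Z_1\cup Z_2$. For $z\in Z_j$, some element of $T(v(z))$ serves $y_j$, and by (6.2) it serves no point of $Z_j$. Thus $Z_j$ satisfies the hypothesis with $i-1$, and $|Z|\le2\cdot2^{i-2}$. The claim follows.

Every separated set therefore has at most $N$ points. Let $Q_{n+1}$ be a maximal one. By maximality, it has the required covering property.

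After at most $1+nN$ evaluations, some evaluated point is within $R_n$ of $\bar x$. By (6.1), $\Delta_{nN}\le2R_n$. Finally, $2R_0\le1$ and $2R_{n+1}=8q(2R_n)^\alpha$, which gives both estimates. $\square$

The factor $N$ cannot be reduced, even on the real line.

**Theorem 6.2.** *Let $X=\mathbb R$. For every method there is $T\in\mathcal T$ with closed graph, with $T(\bar x)=\{\bar x\}$, and with no other fixed point, such that*

$$\limsup_{k\to\infty}\Big(\log\frac1{\Delta_k}\Big)^{1/k}\le\alpha^{1/N}\quad\text{if }\alpha>1,\qquad\liminf_{k\to\infty}\Delta_k^{1/k}\ge(q/12)^{1/N}\quad\text{if }\alpha=1.$$

*Proof.* We keep $N$ possible locations of the solution, arranged as the leaves of a binary tree. Near any one of them, a single value of $T$ refines that location, while $m-1$ coarser values account for all the others.

*Step 1. Intervals.* Put $\rho_0=r$ and $\rho_{j+1}=\omega(\rho_j/4)/3$. A *node* is a finite string $v$ of signs, of length $|v|$. Define

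$$c_\emptyset=x_0,\qquad c_{v\pm}=c_v\pm2\rho_{|v|+1},\qquad J_v=B(c_v,\rho_{|v|}).$$

The closures of $J_{v+}$ and $J_{v-}$ are disjoint and lie in $B[c_v,\rho_{|v|}/4]$.

We use a tree of nodes built from blocks. Put $v_0=\emptyset$. Block $n\ge1$ is the complete binary tree of depth $m-1$ rooted at $v_{n-1}$, with each of its $N$ leaves continued by a finite, possibly empty, path. The end of one of these paths is $v_n$. Call the nodes $v_n$ *marked*. The tree has exactly one infinite branch, and the intervals along it shrink to a point $\bar x$. Below, children and siblings are taken within this tree.

*Step 2. The mapping.* For a node $v$, consider those prefixes of $v$ that are longer than its longest marked prefix; here $v$ counts as a prefix of itself. Let $\Sigma(v)$ be the set of centers of the siblings of these prefixes.

Each $u\in J_\emptyset\setminus\{\bar x\}$ has a longest node $v=v(u)$ with $u\in J_v$. Put

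$$\varphi_v(u):=\min\{1,\,2-2|u-c_v|/\rho_{|v|}\},$$

$$T(u):=\{c_v+\varphi_v(u)(c_y-c_v):\ y\text{ is a child of }v\}\cup\Sigma(v).\tag{6.3}$$

Set $T(u)=\{c_\emptyset\}$ outside $J_\emptyset$, and $T(\bar x)=\{\bar x\}$.

A node at depth $i\le m-2$ in a block has two children and $|\Sigma(v)|=i$. Any other unmarked node has at most one child and $|\Sigma(v)|=m-1$. Hence $T$ has at most $m$ values.

We check that the graph is closed. Away from $\bar x$ and the endpoints of the intervals, $T$ is continuous. Let $u^*$ be an endpoint of $J_y$, where $y$ is a child of $v$. Then $T$ is continuous at $u^*$ from outside $J_y$, and $T(u^*)$ consists of $\Sigma(v)$ and the centers of the children of $v$. From inside $J_y$, the values accumulate only in $\{c_y\}\cup\Sigma(y)\subset T(u^*)$. The endpoints of $J_\emptyset$ are treated in the same way. At $\bar x$, use that $T(J_{v_n})\subset J_{v_n}$ for every $n$.

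*Step 3. Estimates.* Let $y$ and its child $y'$ lie on the infinite branch. If $|u-c_y|\ge\rho_{|y|}/2$ and $a$ lies in the closed interval between $c_y$ and $c_{y'}$, then

$$|a-\bar x|\le3\rho_{|y|+1}=\omega(\rho_{|y|}/4)\le\omega(|u-\bar x|).\tag{6.4}$$

For every $u\ne\bar x$, this applies to some $a\in T(u)$:

- If $u\notin J_\emptyset$, take $y=\emptyset$ and $a=c_\emptyset$.
- If $v=v(u)$ is on the branch and $\varphi_v(u)<1$, take $y=v$ and the value in (6.3) corresponding to $y'$.
- If $v$ is on the branch and $\varphi_v(u)=1$, let $y$ be the child of $v$ on the branch and take $a=c_y$.
- If $v$ is off the branch, its first prefix off the branch has a sibling $y$ on the branch. Take $a=c_y\in\Sigma(v)$.

In the last two cases $u\notin J_y$, so (6.4) is applicable. This proves (6.1).

We also have

$$d(u,T(u))\ge\rho_{|v(u)|+1}\qquad\text{for }u\in J_\emptyset\setminus\{\bar x\}.\tag{6.5}$$

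Indeed, the values in $\Sigma(v)$, and all values when $\varphi_v(u)=1$, are centers $c_y$ with $u\notin J_y$ and $|y|\le|v|+1$. When $\varphi_v(u)<1$, the remaining values are at distance at least $\rho_{|v|}/2-2\rho_{|v|+1}\ge\rho_{|v|+1}$ from $u$. Outside $J_\emptyset$ the residual is at least $r$. In particular, $\bar x$ is the only fixed point.

*Step 4. The resisting oracle.* We build block $n$ during the $n$th phase, which lasts for $nN$ evaluations. At its start, add the complete binary tree below $v_{n-1}$ and declare its $N$ leaves *open*. We maintain the property that no evaluated point lies in the interval of an open node.

Suppose that the method requests $T(u)$. If $u\in J_y$ for an open node $y$, give $y$ a single child $y'$ with $u\notin J_{y'}$, and make $y'$ open in place of $y$. In all cases, answer according to Step 2.

At the end of the phase, one of the $N$ paths has been extended at most $n$ times. Let $v_n$ be its open end, and terminate the other paths. Only open nodes ever receive new descendants or marks. Hence all answers agree with the final mapping $T$, and no evaluated point equals $\bar x$.

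By construction, $|v_n|\le|v_{n-1}|+m-1+n$. Every node present during phase $n$ therefore has length at most

$$\frac{n(n-1)}2+n(m-1+N).$$

An evaluation $u_k$ in this phase has $k\ge Nn(n-1)/2$. By (6.5), $\Delta_k\ge\rho_{j_k}$ with $j_k\le k/N+O(\sqrt k)$.

For $\alpha>1$, the recursion for $\rho_j$ gives $\log(1/\rho_j)=O(\alpha^j)$. For $\alpha=1$, it gives $\rho_j=r(q/12)^j$. Both assertions follow. $\square$

**Remark 6.3.** (i) By Lemma 2.2, the mapping in Theorem 6.2 comes from a scalar instance of (S3) with linear $F$ and a unique solution. For $\alpha>1$ it also meets the super-linear convergence condition (5.2) of [1] along every sequence tending to $\bar x$, since the numerator in that condition equals $d(\bar x,T(x_k))$.

(ii) For $\alpha>1$, the two theorems show that the optimal order is exactly $\alpha^{1/2^{m-1}}$. If a quadratically convergent sequence exists in the sense of (6.1), the order that can be guaranteed is $\sqrt2$ for two values, $2^{1/4}$ for three, and $2^{1/8}$ for four. For $\alpha=1$, the logarithms of the two bounds are asymptotically equivalent as $q\downarrow0$.

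## 7. Concluding remarks

Under the hypotheses of [1], the existence of a convergent sequence and the possibility of selecting one are different properties. For subproblems with compact solution sets, deterministic selection is always possible below the factor $1/3$. Above that factor it depends on the norm, and $L^\infty$ behaves differently from every $L^p$ with $1\le p<\infty$. Where selection is possible, the rates in [1] still cannot be guaranteed in general.

We have not determined whether $q^*(X)$ takes values strictly between $1/3$ and $1$. Theorem 6.2 applies to selection rules, but the matching method of Theorem 6.1 uses restarts, so the exact order for sequences obeying (1.2) remains open. So does the optimal order for randomized methods.
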